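\documentclass[a4paper, USenglish, cleveref]{lipics-v2021}

\title{Balanced Arrival Control of Quasi-Reversible Queueing Systems: A Short Proof}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Balanced Arrival Control: A Short Proof}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Mathematics of computing~Markov processes}
\keywords{Quasi-reversibility, partial balance, admission control}
\nolinenumbers
\hideLIPIcs

\usepackage{amsmath, amssymb, bbm, stmaryrd}

\newcommand\bN{\mathbb{N}}
\newcommand\bR{\mathbb{R}}
\newcommand\bZ{\mathbb{Z}}
\newcommand\cA{\mathcal{A}}
\newcommand\cS{\mathcal{S}}
\newcommand\cX{\mathcal{X}}
\newcommand\un{\llbracket 1,n\rrbracket}
\newcommand\one{\mathbbm{1}}
\newcommand\rec{{\mathrm{rec}}}
\newcommand\supp{\mathrm{supp}}
\newcommand\rcont{r_{\mathrm{cont}}}
\newcommand\rdisc{r_{\mathrm{disc}}}

\theoremstyle{definition}
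\newtheorem{assumption}{Assumption}

\begin{document}

\maketitle

\begin{abstract}
	In this paper, we give a short proof of a theorem of Comte and Moyal: a balanced arrival control keeps a queueing system quasi-reversible and multiplies its stationary measure by the balance function. We first attach to each transition a level, the larger of the two customer-count vectors that it connects. Quasi-reversibility says that probability flow is conserved level by level, and a balanced control multiplies all flows of a level by the same constant, so the theorem follows. The same identity then shortens the proof that some best balanced admission policy is deterministic, and extends this result to infinite state spaces. Lastly, we deduce a conjecture of Comte and Moyal on a redundancy system with abandonment.
\end{abstract}

\section{Introduction} \label{sec:introduction}

In this paper, we revisit the main theorem of Comte and Moyal~\cite[Section~3.3]{CM25} on the control of \emph{quasi-reversible} queueing systems. Suppose that the arrival rates of class~$i$ are multiplied by $\Gamma(x+e_i)/\Gamma(x)$, where the vector~$x$ counts the customers of each class. The theorem states that the system remains quasi-reversible and that its stationary measure $\Pi$ becomes $\Pi\Gamma$. It extends results on Whittle networks without internal routing~\cite{serfozo,BJP04}.

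The proof in~\cite{CM25} is elementary, and it is the only one that we know in this generality. It writes two families of partial balance equations for the controlled system and verifies each by its own chain of four equalities. The conditions on the transition diagram are checked by a separate case analysis.

Our main contribution is a proof (\Cref{theo:main}) in which these three verifications come from one identity. Define the \emph{level} of a transition as the count vector just after it if it is an arrival, and just before it otherwise. A transition and its reverse have the same level. Once transitions are sorted by level, the two families of equations become one, and the equation of level~$x$ for the controlled system is the original equation multiplied by $\Gamma(x)$. The identity also shows which transitions survive the control.

We then turn to the second theorem of~\cite[Section~5.2]{CM25}: on a finite state space, some best balanced admission policy is deterministic. Its original proof goes through the vertices of two polytopes~\cite[Appendix~B]{CM25}. Sorting rewards by level gives a proof of a few lines that also covers infinite state spaces (\Cref{theo:deterministic}). This confirms a conjecture made in~\cite[Section~6.1]{CM25}.

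The ideas behind these proofs have classical antecedents. That partial balance allows one to rescale or delete transitions goes back at least to Kelly~\cite[Sections~1.6 and~9.4]{kelly}. Balance over an arbitrary family of sets of transitions is discussed by Miyazawa~\cite[Definition~3.1]{M13}, and state-dependent rates in networks of quasi-reversible nodes by Henderson and Taylor~\cite{HT01}. What we add is the choice of the level as the index. The decomposition of a balance function into indicator functions, used in \Cref{theo:deterministic}, is due to Jonckheere and Mairesse~\cite{JM10}; we obtain it from the standard layer-cake formula. No result of~\cite{CM25} or~\cite{JM10} is used in our proofs.

\subsection{Overview}

\Cref{sec:systems} recalls the model, and \Cref{sec:control} states and proves the main theorem. \Cref{sec:admission} deals with admission control, \Cref{sec:case} with the redundancy system, and \Cref{sec:conclusion} concludes. Appendix~\ref{app:uniqueness} discusses the uniqueness of stationary measures, which is taken for granted in~\cite{CM25} and can fail for transient chains.

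\subsection{Notation}

We write $\bN=\{0,1,2,\ldots\}$ and $\un=\{1,\ldots,n\}$. The unit vectors of $\bN^n$ are $e_1,\ldots,e_n$, and vectors are compared coordinate by coordinate. A \emph{Ferrers set} is a subset of $\bN^n$ that contains~$0$ and, together with any element~$x$, every $y\in\bN^n$ such that $y\le x$. The indicator function of a set~$\cA$ is $\one_\cA$, and $\supp(f)$ is the set on which $f$ is non-zero.

\section{Quasi-reversible queueing systems} \label{sec:systems}

The definitions in this section are those of~\cite[Section~2]{CM25}.

\subsection{Queueing systems}

Consider a triple $Q=(\cS,|\cdot|,q)$. The state space $\cS$ is countable. The \emph{counting function} $|\cdot|:\cS\to\bN^n$ has a Ferrers set~$\cX$ as its image. We put $\cS_x=\{s\in\cS;\,|s|=x\}$, and $\cS_0$ consists of one state~$\varnothing$. The kernel $q:\cS\times\cS\to\bR_{\ge0}$ gives the rates of a continuous-time Markov chain, so that $\sum_t q(s,t)<\infty$ for each~$s$. A pair $(s,t)$ can have a positive rate only if it is an \emph{arrival} ($|t|=|s|+e_i$ for some~$i$), a \emph{departure} ($|t|=|s|-e_i$ for some~$i$), or an \emph{internal transition} ($|t|=|s|$).

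A \emph{path} is a finite sequence of states in which each step has a positive rate. It is called non-decreasing or non-increasing if $|\cdot|$ is so along it. Let $\cS_\rec$ be the set of endpoints of paths from~$\varnothing$. We call $Q$ a \emph{queueing system} if it satisfies the following assumption.

\begin{assumption} \label{ass:paths}
	\leavevmode
	\begin{enumerate}
		\item Each state of $\cS_\rec$ is reached from $\varnothing$ by a non-decreasing path.
		\item Each state of $\cS$ leads to $\varnothing$ by a non-increasing path.
		\item The image of $\cS_\rec$ under $|\cdot|$ is a Ferrers set.
	\end{enumerate}
\end{assumption}

This is~\cite[Assumption~1]{CM25}, whose first two items force $\cS_\rec$ to be the set defined above.

\subsection{Stationary measures and quasi-reversibility}

A non-zero function $\Pi:\cS\to\bR_{\ge0}$ is a \emph{stationary measure} of $Q$ if
\begin{align} \label{eq:stationary}
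	\sum_{t\in\cS}\Pi(s)q(s,t)=\sum_{t\in\cS}\Pi(t)q(t,s),
	\quad\text{for each } s\in\cS.
\end{align}
The system is \emph{quasi-reversible} if its stationary measures satisfy in addition
\begin{align} \label{eq:quasi}
	\sum_{t\in\cS_{|s|+e_i}}\Pi(s)q(s,t)=\sum_{t\in\cS_{|s|+e_i}}\Pi(t)q(t,s),
	\quad\text{for each } s\in\cS \text{ and } i\in\un.
\end{align}

\paragraph*{Uniqueness convention}

In~\cite[Sections~2.1.2, 2.2.1, and~3.1]{CM25}, the state $\varnothing$ is treated as recurrent in every system, controlled or not, and stationary measures are accordingly unique up to a positive factor. We keep this convention and use it only where the original proof does, to pass from one stationary measure to all of them. \Cref{lem:uniqueness} shows that it holds whenever $\varnothing$ is indeed recurrent, in particular when $\cS$ is finite. It does not follow from Assumption~\ref{ass:paths} alone, and without it the last sentence of \Cref{theo:main} would be false (\Cref{ex:transient}). The rest of the theorem is proved without the convention.

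\section{Balanced arrival control} \label{sec:control}

\subsection{Definition}

A \emph{balance function} is a function $\Gamma:\cX\to\bR_{\ge0}$ such that $\Gamma(0)=1$ and $\supp(\Gamma)$ is a Ferrers set. We extend it by zero outside~$\cX$ and abbreviate $\Gamma(|s|)$ to $\Gamma(s)$. A policy $\gamma:\cX\to\bR_{\ge0}^n$ is \emph{$\Gamma$-balanced} if
\begin{align} \label{eq:balanced}
	\Gamma(x)\gamma_i(x)=\Gamma(x+e_i),
	\quad\text{whenever } x,\,x+e_i\in\cX.
\end{align}
Its values outside $\supp(\Gamma)$ are arbitrary. The controlled system is $Q_\gamma=(\cS,|\cdot|,q_\gamma)$, where $q_\gamma(s,t)=\gamma_i(|s|)q(s,t)$ if $|t|=|s|+e_i$, and $q_\gamma(s,t)=q(s,t)$ if $(s,t)$ is not an arrival.

\subsection{Balanced policies preserve quasi-reversibility}

We can now state the main theorem of~\cite{CM25} and give its new proof.

\begin{theorem}[Comte and Moyal] \label{theo:main}
	Let $Q$ be a quasi-reversible queueing system with stationary measure~$\Pi$, let $\Gamma$ be a balance function, and let $\gamma$ be a $\Gamma$-balanced policy. Then $Q_\gamma$ is a queueing system, and the measure
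	\begin{align*}
		\Pi_\gamma(s)=\Pi(s)\Gamma(s),\quad s\in\cS,
	\end{align*}
	satisfies \eqref{eq:stationary}--\eqref{eq:quasi} with the kernel~$q_\gamma$. Hence, by the uniqueness convention, $Q_\gamma$ is quasi-reversible and its stationary measures are the positive multiples of~$\Pi_\gamma$.
\end{theorem}

\begin{proof}
	Define the \emph{level} $s\vee t=t\vee s$ of a pair of states as the coordinate-wise maximum of $|s|$ and~$|t|$. Then
	\begin{align} \label{eq:key}
		\Gamma(s)\,q_\gamma(s,t)=\Gamma(s\vee t)\,q(s,t),
		\quad\text{for each } s,t\in\cS.
	\end{align}
	For an arrival, this is~\eqref{eq:balanced}. For a departure or an internal transition, $s\vee t=|s|$ and the rate is unchanged. For any other pair, both sides vanish.

	\medskip
	\noindent\emph{Step 1: Balance equations.}
	The conjunction of \eqref{eq:stationary} and \eqref{eq:quasi} is equivalent to
	\begin{align} \label{eq:level}
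		\sum_{t:\,s\vee t=x}\Pi(s)q(s,t)=\sum_{t:\,s\vee t=x}\Pi(t)q(t,s),
		\quad\text{for each } s\in\cS \text{ and } x\in\bN^n.
	\end{align}
	Indeed, only the levels $|s|,|s|+e_1,\ldots,|s|+e_n$ give non-zero terms, \eqref{eq:quasi} is the case $x=|s|+e_i$, and \eqref{eq:stationary} is the sum of all $n+1$ cases, whose left-hand sides are finite. Now multiply \eqref{eq:level} by $\Gamma(x)$. By~\eqref{eq:key}, applied to $(s,t)$ on the left and to $(t,s)$ on the right, the result is \eqref{eq:level} for $\Pi_\gamma$ and~$q_\gamma$.

	\medskip
	\noindent\emph{Step 2: Assumption~\ref{ass:paths}.}
	By~\eqref{eq:key} and because $\supp(\Gamma)$ is a Ferrers set, the paths of $Q_\gamma$ from $\varnothing$ are exactly the paths of $Q$ from $\varnothing$ along which $\Gamma>0$. They all end in $\cS'=\{s\in\cS_\rec;\,\Gamma(s)>0\}$, and they include every non-decreasing path of $Q$ from $\varnothing$ to~$\cS'$. This gives item~1, with reachable set~$\cS'$. Item~2 is inherited from~$Q$, since a non-increasing path contains no arrival. Item~3 holds because the image of $\cS'$ is the intersection of two Ferrers sets, $\supp(\Gamma)$ and the image of~$\cS_\rec$.
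\end{proof}

The measure $\Pi_\gamma$ is non-zero because $\Pi_\gamma(\varnothing)=\Pi(\varnothing)>0$: by~\eqref{eq:stationary}, positivity of $\Pi$ propagates along paths, and every state leads to~$\varnothing$.

\section{Admission control} \label{sec:admission}

\subsection{Admission control problem}

Let $Q$ be a quasi-reversible queueing system with stationary measure~$\Pi$. A reward $\rcont(s)\in\bR$ is earned per time unit in state~$s$, and a reward $\rdisc(s,t)\in\bR$ at each transition from $s$ to~$t$. We assume that
\begin{align} \label{eq:summable}
	\sum_{s\in\cS}\Pi(s)\Bigl(1+\lvert\rcont(s)\rvert+\sum_{t\in\cS}q(s,t)\bigl(1+\lvert\rdisc(s,t)\rvert\bigr)\Bigr)<\infty.
\end{align}
This is automatic in the setting of~\cite[Section~5]{CM25}, where $\cS$ is finite.

An \emph{admission} policy takes its values in $[0,1]^n$. By~\eqref{eq:balanced}, balanced admission policies correspond to non-increasing balance functions. For such a policy we have $\Pi_\gamma\le\Pi$ and $q_\gamma\le q$. \Cref{theo:main}, \eqref{eq:summable}, and \Cref{lem:uniqueness} then show, without the uniqueness convention, that $\varnothing$ is recurrent in $Q_\gamma$ and that the stationary distribution is $\Pi_\gamma$ after normalization. The \emph{gain} of the policy is therefore
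\begin{align*}
	G(\Gamma)=\frac{\sum_{s}\Pi_\gamma(s)\rcont(s)+\sum_{s,t}\Pi_\gamma(s)q_\gamma(s,t)\rdisc(s,t)}{\sum_s\Pi_\gamma(s)}.
\end{align*}

\subsection{Deterministic balanced policies}

For a finite state space, the following result is the theorem of~\cite[Section~5.2]{CM25}, which generalizes~\cite{JM10}.

\begin{theorem} \label{theo:deterministic}
	Under~\eqref{eq:summable}, there is a Ferrers set $\cA\subseteq\cX$ such that the $\one_\cA$-balanced policy $\gamma_i(x)=\one_\cA(x+e_i)$ has the largest gain among all balanced admission policies.
\end{theorem}

\begin{proof}
	By~\eqref{eq:key}, we have $G(\Gamma)=\sum_x a(x)\Gamma(x)\big/\sum_x b(x)\Gamma(x)$, where
	\begin{align*}
		a(x)&=\sum_{s\in\cS_x}\Pi(s)\rcont(s)+\sum_{s,t:\,s\vee t=x}\Pi(s)q(s,t)\rdisc(s,t),
		& b(x)&=\sum_{s\in\cS_x}\Pi(s).
	\end{align*}
	Both $a$ and $b$ are absolutely summable, and $b(0)>0$. The Ferrers subsets of $\cX$ form a closed subset of the compact space $\{0,1\}^\cX$, on which $\cA\mapsto G(\one_\cA)$ is continuous by dominated convergence. Let $\cA$ attain the maximum~$G^*$.

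	If $\Gamma$ is a non-increasing balance function, then $\cA_u=\{x\in\cX;\,\Gamma(x)>u\}$ is a Ferrers set for each $u\in[0,1)$, and $\Gamma=\int_0^1\one_{\cA_u}\,\mathrm{d}u$. Fubini's theorem and the inequality $G(\one_{\cA_u})\le G^*$ give
	\begin{align*}
		\sum_{x\in\cX}\bigl(a(x)-G^*b(x)\bigr)\Gamma(x)
		=\int_0^1\sum_{x\in\cA_u}\bigl(a(x)-G^*b(x)\bigr)\,\mathrm{d}u\le0,
	\end{align*}
	that is, $G(\Gamma)\le G^*$.
\end{proof}

\section{Case study} \label{sec:case}

Consider the redundancy system with abandonment of~\cite[Section~6.1]{CM25}. A state is a word $s=s_1\cdots s_\ell$ over~$\un$, and $|s|_i$ counts the occurrences of~$i$. The letter $i$ is appended at rate $\nu_i>0$, and the $p$-th letter is erased at rate $\mu(s_1\cdots s_p)-\mu(s_1\cdots s_{p-1})$, where
\begin{align*}
	\mu(s)=\sum_{j\in J(s)}\mu_j+\sum_{i=1}^n\zeta_i|s|_i.
\end{align*}
Here $\mu_1,\ldots,\mu_m>0$ are the server speeds, $J(s)$ is the set of servers compatible with some class present in~$s$, and $\zeta_i>0$ is the abandonment rate of class~$i$. Rewards are earned at service completions, so that $\rcont=0$ and $\rdisc$ is bounded. The following statement is conjectured in~\cite[Section~6.1]{CM25}.

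\begin{corollary}
	In this system, some deterministic balanced policy is optimal among all balanced admission policies.
\end{corollary}

\begin{proof}
	The function $\mu$ depends only on~$|s|$, is non-decreasing in~$|s|$, and vanishes only at~$\varnothing$. For every such \emph{order-independent} queue, Berezner, Kriel, and Krzesinski~\cite[Theorem~1 and Equation~(4)]{BKK95} show that $\Pi(s)=\prod_{p=1}^\ell\nu_{s_p}/\mu(s_1\cdots s_p)$ satisfies \eqref{eq:stationary}--\eqref{eq:quasi}. Let $\nu=\sum_i\nu_i$ and $\zeta=\min_i\zeta_i$. Since $\mu(s_1\cdots s_p)\ge p\zeta$, the words of length $\ell$ have total mass at most $(\nu/\zeta)^\ell/\ell!$. Each of them has total rate at most $\nu+\sum_j\mu_j+\ell\max_i\zeta_i$. Hence \eqref{eq:summable} holds. By \Cref{lem:uniqueness}, all stationary measures are multiples of~$\Pi$, so the system is quasi-reversible and \Cref{theo:deterministic} applies.
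\end{proof}

\section{Conclusion} \label{sec:conclusion}

In a quasi-reversible queueing system, the stationary flow splits into one circulation per level, and a balanced policy gives the circulation of level $x$ the weight $\Gamma(x)$. This observation proves the main theorem of~\cite{CM25}. It also makes the gain a ratio of two linear functions of~$\Gamma$, which is why deterministic policies suffice among balanced admission policies.

\begin{thebibliography}{9}

\bibitem{BKK95}
S.~A. Berezner, C.~F. Kriel, and A.~E. Krzesinski.
Quasi-reversible multiclass queues with order independent departure rates.
\emph{Queueing Systems}, 19, 1995.

\bibitem{BJP04}
T.~Bonald, M.~Jonckheere, and A.~Prouti\`ere.
Insensitive load balancing.
In \emph{Proceedings of ACM SIGMETRICS/Performance}, 2004.

\bibitem{CM25}
C.~Comte and P.~Moyal.
Admission control of quasi-reversible queueing systems: Optimization and reinforcement learning.
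arXiv:2505.16353, 2025.

\bibitem{HT01}
W.~Henderson and P.~G. Taylor.
State-dependent coupling of quasireversible nodes.
\emph{Queueing Systems}, 37, 2001.

\bibitem{JM10}
M.~Jonckheere and J.~Mairesse.
Towards an Erlang formula for multiclass networks.
\emph{Queueing Systems}, 66, 2010.

\bibitem{kelly}
F.~P. Kelly.
\emph{Reversibility and Stochastic Networks}.
Wiley, 1979.

\bibitem{M13}
M.~Miyazawa.
Reversibility in queueing models.
arXiv:1212.0398, 2013.

\bibitem{norris}
J.~R. Norris.
\emph{Markov Chains}.
Cambridge University Press, 1997.

\bibitem{serfozo}
R.~Serfozo.
\emph{Introduction to Stochastic Networks}.
Springer, 1999.

\end{thebibliography}

\appendix

\section{Uniqueness of stationary measures} \label{app:uniqueness}

This appendix concerns the convention shared by the proof in~\cite{CM25} and ours. The lemma below is the textbook argument of~\cite[Section~1.7]{norris}, written so as to allow states outside~$\cS_\rec$.

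\begin{lemma} \label{lem:uniqueness}
	Let $\Pi$ be a stationary measure of a queueing system. If $\varnothing$ is recurrent, then every stationary measure is a multiple of~$\Pi$. If $\sum_{s,t}\Pi(s)q(s,t)<\infty$, then $\varnothing$ is recurrent.
\end{lemma}

\begin{proof}
	After adding a loop at $\varnothing$ if needed, all total rates $q(s)=\sum_tq(s,t)$ are positive. With $P(s,t)=q(s,t)/q(s)$ and $w(s)=\Pi(s)q(s)$, Equation~\eqref{eq:stationary} reads $wP=w$.

	Suppose that $\varnothing$ is recurrent, and let $g(s)$ be the expected number of visits to $s$ during one excursion of $P$ from~$\varnothing$. Then $g(\varnothing)=1$ and $gP=g$, and iterating $w=wP$ gives $w\ge w(\varnothing)g$. The vector $w-w(\varnothing)g$ is thus non-negative, invariant, and zero at~$\varnothing$. As every state leads to~$\varnothing$, it is zero everywhere. So $\Pi$ is determined by $\Pi(\varnothing)$.

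	If $w$ were summable and $\varnothing$ transient, dominated convergence would give $w(\varnothing)=\sum_sw(s)P^k(s,\varnothing)\to0$ as $k\to\infty$, contradicting $\Pi(\varnothing)>0$.
\end{proof}

\begin{example} \label{ex:transient}
	In both systems below, $|\cdot|$ is the identity, and $Q$ is quasi-reversible with a unique stationary measure up to a factor. Yet $Q_\gamma$ is transient and has a second stationary measure, which violates~\eqref{eq:quasi}.
	\begin{enumerate}
		\item \emph{$Q$ is positive recurrent.}
		Let $\cS$ be the union of the two axes of~$\bN^2$, with arrival rates~$1$ and departure rates~$2$, so that $\Pi(ke_i)=2^{-k}$. The balance function $\Gamma(ke_i)=4^k$ raises the arrival rates to~$4$. The measure given by $M(ke_1)=2^{k+1}-1$ and $M(ke_2)=1$ then satisfies~\eqref{eq:stationary}. For $s=0$ and $i=2$, the two sides of \eqref{eq:quasi} are $4$ and~$2$.

		\item \emph{$\gamma$ is an admission policy.}
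		Let $\cS=\bN^4$, with all arrival and departure rates equal to~$1$. By reflection in the hyperplanes $x_i=-\frac12$, a stationary measure extends to a non-negative harmonic function on~$\bZ^4$, and is therefore constant by the discrete Liouville theorem. Let $\Gamma=\one_\cA$, with $\cA=(\bN^3\times\{0\})\cup\bN e_4$. For $x\in\bN^3\times\{0\}$, let $M(x)$ be the probability that the simple random walk on this set, started at~$x$, ever visits~$0$. This walk is transient by P\'olya's theorem and the same reflection, so $c=\sum_{i=1}^3(1-M(e_i))>0$. Put $M(ke_4)=1+ck$, and $M=0$ outside~$\cA$. Then $M$ is harmonic on the graph~$\cA$, hence stationary for~$Q_\gamma$. For $s=0$ and $i=4$, the two sides of \eqref{eq:quasi} are $1$ and $1+c$.
	\end{enumerate}
\end{example}

\end{document}
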